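# Adaptive Trainability Diagnosis: Cubic and Near-Quadratic Rollout Gaps for Accessible Reward Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Critical-State RL selects a model call for training by estimating action-dependent reward variance from a sampling plan fixed in advance. A policy with shared parameters can exploit only part of this signal, its *accessible variance*. We bound how many rollouts a diagnostic for accessible variance can save by choosing rollouts adaptively. The prefix distribution and policy scores are known, labels lie in $[0,1]$, and only rollouts are charged.

Suppose that $n$ adaptive rollouts achieve a fixed small error for a given policy, whatever the labels. Then independent, nonadaptive batches of size at most $r$, for any $r\ge2$, achieve a constant multiple of that error with $O(n^3/r+n^2\log n)$ rollouts. The bound does not depend on the number of parameters, prefixes, or actions. Conversely, we construct a log-linear policy with polynomially many parameters for which $n$ rollouts in two rounds suffice, while nonadaptive batches require $\Omega(n^3/r+n^2)$. With this constant-factor allowance in error, the largest gap is cubic for batches of constant size. For unrestricted nonadaptive designs it is quadratic, up to one logarithm.

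## 1 Introduction

Local training begins with a decision about which model call to update. Chen et al. [1] make this decision with nested sampling. They draw prefixes, draw actions at each prefix, and resample continuations to estimate the mean action-dependent variance $\bar V_{\rm act}$.

Their analysis also identifies a second quantity. Let $\bar\mu$ be the mean local gradient and $\bar F$ the mean Fisher matrix. Under a small KL budget, the best shared update gains in proportion to the square root of
$$
\bar V_{\rm acc}=\bar\mu^\top\bar F^\dagger\bar\mu\le\bar V_{\rm act}.
$$
The inequality can be strict because different prefixes may pull the parameters in different directions. Their diagnostic measures the upper bound, and their training experiments examine the shared response.

A stronger diagnostic would measure $\bar V_{\rm acc}$ itself. It must compare labels at prefixes that share parameters, so the choice of prefixes matters. The design in [1] fixes this choice before seeing any label and repeats a batch of 32 rollouts at each prefix. We ask how much can be gained by enlarging the batches, and how much more by letting early labels guide later rollouts.

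**Contributions.**

- **A limit for every policy.** At fixed accuracy, an adaptive diagnostic with $n$ rollouts can be replaced by $O(n^3/r+n^2\log n)$ rollouts in independent batches of size at most $r$. The error grows by at most a constant factor (Theorem 1).
- **A policy that attains the limit.** A two-round diagnostic gives the matching separation $\Omega(n^3/r+n^2)$ (Theorem 2). The lower bound also applies to choosing between two calls with noiseless labels and identical action-dependent variance at every prefix.

## 2 Related work

**Nested simulation.** Sun, Apley, and Staum [3] and Zhang and Chen [4] studied budget allocation for the variance of a conditional expectation. Lee and Valiant [5] and Wang et al. [6] proved benefits of adaptive resampling for mixture proportions and quantiles. Those targets depend only on the distribution of conditional means. Accessible variance, which comes from natural-gradient geometry [2], also depends on where the means occur.

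**Explained variance and quadratic forms.** Dicker [7] and Kong and Valiant [8] estimated the variance explained by $D$ isotropic features from $O(\sqrt D)$ passive samples. Forrelation is a bounded quadratic form on $D$ variables. It has a nonadaptive upper bound of $O(\sqrt D)$ queries [9, 11] and an adaptive lower bound of $\Omega(\sqrt{D/\log D})$ [10]. These results concern the hardest problem in a given dimension, where adaptivity has little room to help. We compare designs on the *same* quadratic form. Zhang and Shao [12] found instances that are hard only for nonadaptive algorithms, but for forms of higher degree.

**Adaptivity gaps.** Dense-graph property testing has a quadratic limit on adaptivity [13], which is nearly attained [14]. That limit uses invariance under vertex relabeling, which a policy need not have. Heinrich [15] obtained polynomial gaps for mean computation over mixed-norm balls. For bounded quadratic forms on a cube, we know of no earlier dimension-free polynomial limit or polynomial separation.

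**Borrowed techniques.** Correlated Gaussian priors follow the Forrelation literature [9, 10]. The sine transform and the absorption of a small remainder are modeled on proofs of Grothendieck's inequality [16]. The construction uses the standard expansion argument for random codes.

## 3 Diagnosing accessible variance

A candidate call has a finitely supported prefix law $\rho$ and a base policy on finitely many actions. Its scores are $g(x,a)=\nabla_\theta\log\pi_\theta(a\mid x)$. All of these are known. A *rollout* at a chosen pair $(x,a)$ returns a fresh label $z\in[0,1]$ with unknown mean $Q(x,a)$. With $x\sim\rho$ and $a\sim\pi_\theta(\cdot\mid x)$, set
$$
\bar\mu=\mathbb E[gQ],\qquad \bar F=\mathbb E[gg^\top],\qquad
\bar V_{\rm act}=\mathbb E_x\operatorname{Var}_aQ(x,a).
$$
The quantity $\bar V_{\rm acc}$ is the squared norm of the projection of $Q-\mathbb E_aQ$ onto the score span. Hence $0\le\bar V_{\rm acc}\le\bar V_{\rm act}\le1/4$.

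The *error* of a diagnostic is the supremum of $\mathbb E|\widehat V-\bar V_{\rm acc}|$ over all label distributions.

**Sampling designs.** An *adaptive* diagnostic may use earlier labels to choose its next rollout. A nonadaptive diagnostic has *batch size $r$* if its rollout locations consist of independent, identically distributed lists of length $r$. The law of one list is fixed in advance and may depend on the policy and on $\rho$. The output may be any function of all the data.

Every nonadaptive design can be viewed as one large batch. With independent prefixes, the design of [1] has $r=32$.

**Theorem 1 (Removing adaptivity).** *There is an absolute constant $C_0\ge1$ with the following property. Fix a policy, a prefix law, $0<\varepsilon\le1/2$, and integers $n\ge1$, $r\ge2$. Suppose an adaptive diagnostic with at most $n$ rollouts has error at most $\varepsilon$, even if only for deterministic labels $z=Q(x,a)$. Then some nonadaptive diagnostic with batch size at most $r$ has error at most $C_0\varepsilon$ and uses at most*
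$$
\frac{C_0}{\varepsilon^2}\left(\frac{n^3}{r}+n^2\log\frac n\varepsilon\right)
$$
*rollouts.*

Each batch of the new diagnostic estimates two sparse linear functions of the label means and multiplies the estimates. Appendix B proves that a suitable distribution of such products exists.

## 4 A policy that attains the gap

### 4.1 Prefixes and parameters

Fix $0<\varepsilon\le1/2$ and an integer $k\ge16/\varepsilon$. Put $\eta=\sqrt\varepsilon$ and $d=k^3$. Let $q$ be the power of two in $[d^4,2d^4)$.

A *short prefix* is a position and a token, $(i,t)\in X=[d]\times[q]$. A *long prefix* $y$ carries a signed token $y_i=(\sigma_i,t_i)\in\{\pm1\}\times[q]$ at each position $i\in[d]$. Join $y$ by an edge to each of the $d$ short prefixes $(i,t_i)$.

**Lemma 1 (Locally uniform, sparse prefixes).** *There are a finite indexed family $Y$ of long prefixes and a law $\rho_Y$ on it such that:*

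1. *any $2k$ positions of $y\sim\rho_Y$ are independent and uniform;*
2. *every $S\subseteq X\sqcup Y$ with $|S|\le d$ spans at most $24k|S|$ edges.*

Let $\rho$ be the equal mixture of the uniform law on $X$ and $\rho_Y$. Norms and inner products of functions on $X$ and on $Y$ use these two laws. For $\theta\in\mathbb R^X$, define
$$
(H\theta)(y)=\frac1{\sqrt d}\sum_{i=1}^d\sigma_i\,\theta(i,t_i).
$$
Pairwise independence makes $H$ an isometry. The actions are $a=\pm1$, and the policy is
$$
\pi_\theta(a\mid x)\propto e^{a\theta(x)}\quad(x\in X),\qquad
\pi_\theta(a\mid y)\propto e^{a\eta(H\theta)(y)}\quad(y\in Y).
$$
The base policy has $\theta=0$.

Write $h=Q(\cdot,+1)-Q(\cdot,-1)$, with restrictions $h_X$ and $h_Y$. The Fisher form is $(1+\eta^2)\|\theta\|^2/2$, and the gradient is $(h_X+\eta H^*h_Y)/4$. Therefore
$$
\bar V_{\rm acc}=\frac{\|h_X\|^2+2\eta\Phi+\eta^2\|H^*h_Y\|^2}{8(1+\eta^2)},
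\qquad \Phi=\langle h_Y,Hh_X\rangle. \tag{1}
$$
The term $\Phi$ measures whether the two kinds of prefix favor the same update.

### 4.2 Two-round diagnosis

One rollout provides a $\pm1$ variable with mean $h(x)$. Choose $a$ uniformly, round its label to $z'\sim\operatorname{Bernoulli}(z)$, and return $a(2z'-1)$. We call this a *reading* at $x$.

**Algorithm 1: Estimate agreement between short and long prefixes.**

1. **Read short prefixes.** Draw a uniform $k$-subset $I\subseteq[d]$ and independent uniform tokens $t_i$ for $i\in I$. Let $\sigma_i$ be a reading at $(i,t_i)$.
2. **Match the observed signs.** Draw $k$ independent long prefixes from $\rho_Y$ conditioned on $y_i=(\sigma_i,t_i)$ for all $i\in I$. Let $m_1$ be the average of one reading at each.
3. **Subtract a baseline.** Let $m_0$ be the average reading at $k$ independent prefixes from $\rho_Y$.

**Output:** $\widehat\Phi=\sqrt k\,(m_1-m_0)$.

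**Theorem 2 (Separation).** *For $0<\varepsilon\le1/2$ and $k\ge16/\varepsilon$, the policy above has at most $2k^{15}$ parameters and satisfies the following.*

**(a)** *A two-round diagnostic has error at most $\varepsilon$ with $O(k/\varepsilon)$ rollouts.*

**(b)** *A nonadaptive diagnostic with batch size at most $r$ and at most $10^{-6}k^3/\min\{r,k\}$ rollouts has error at least $\sqrt\varepsilon/100$.*

**(c)** *Consider a selector between two candidates that share this policy and prefix law, under the restrictions in (b). There is an instance on which their accessible variances differ by at least $\sqrt\varepsilon/30$ and the selector picks the smaller with probability at least $2/5$. Both candidates have deterministic binary labels and $V_{\rm act}=1/4$ at every prefix.*

### 4.3 Comparison of designs

**Corollary 1.** *Fix $0<\varepsilon<(100C_0)^{-2}$. Consider all policies and prefix laws for which $n$ adaptive rollouts achieve error $\varepsilon$. Let $N(n,r)$ be the largest number of rollouts any of them needs for error $C_0\varepsilon$ with batch size at most $r$. For all sufficiently large $n$ and all $r\ge2$,*
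$$
\Omega_\varepsilon\!\left(\frac{n^3}{r}+n^2\right)\le N(n,r)\le
O_\varepsilon\!\left(\frac{n^3}{r}+n^2\log n\right).
$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $k=\lfloor c\varepsilon n\rfloor$ for a small absolute constant $c$, and use $C_0\varepsilon<\sqrt\varepsilon/100$. ∎

**Table 1.** Worst-case cost of replacing $n$ adaptive rollouts, in the setting of Corollary 1.

| Nonadaptive design | Rollouts |
|---|---|
| Constant batch size | $\Theta(n^3)$ |
| Batch size $2\le r\le n/\log n$ | $\Theta(n^3/r)$ |
| Unrestricted | $\Omega(n^2)$ and $O(n^2\log n)$ |

## 5 Discussion

**Where the exponents come from.** In the hard instances, each observed edge carries information of order $1/d$. A batch of size $r$ exposes about $r$ edges per rollout, and sparsity caps this number at order $k$. Algorithm 1 chooses prefixes at which $k$ weak correlations have the same sign. They add before they are squared, giving information of order $k^2/d$ per rollout.

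**The three gates do not distinguish the hard candidates.** In Theorem 2(c), draw the two prefixes independently, let the return be the mean of the two labels, and use the base policy as reference. Both labels are then action-sufficient, with headroom $1/2$ and the largest possible action-dependent variance. The candidates differ in how their labels align with the shared parameters.

## 6 Limitations

Theorem 1 allows a constant-factor increase in error and does not compare designs at exactly equal error. Its batches depend on the policy and need not follow the on-policy distribution. The proof gives no efficient method for finding them. We do not determine the optimal dependence on $\varepsilon$, and a factor $\log n$ remains for large batches. The policy in Theorem 2 depends on $\varepsilon$ and has $\exp(O(k\log k))$ prefixes. We do not claim that language-model policies exhibit this gap.

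## 7 Conclusion

When a diagnostic measures the signal available to shared parameters, adaptive sampling can save polynomially many rollouts. At fixed small accuracy, and allowing a constant factor in error, the largest gap is cubic against constant-size batches and nearly quadratic against arbitrary nonadaptive designs. Two rounds attain both gaps.

---

**Appendix roadmap.** Appendix A fixes notation. Appendix B proves Theorem 1. Appendix C proves Lemma 1 and Theorem 2.

## A Notation

| Symbol | Meaning |
|---|---|
| $\Omega$ | finite set of prefix–action pairs |
| $s$ | the vector $2Q-1$, a point of the cube $[-1,1]^\Omega$ |
| $A$ | positive semidefinite matrix with $\bar V_{\rm acc}=s^\top As$; it exists because $\bar\mu=\mathbb E[gs]/2$ |
| $\langle E,E'\rangle$, $E\circ E'$ | trace inner product and entrywise product of symmetric matrices |
| $E_S$, $s_S$ | restrictions to a list of coordinates $S$ |
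| $\mathcal K$ | convex hull of $\{ww^\top:w\in[-1,1]^\Omega\}$ |

The set $\mathcal K$ is compact and closed under entrywise products. Averaging over independent signs shows that it contains every diagonal matrix with entries in $[0,1]$. Vector norms in Appendix B are Euclidean, and all implied constants are absolute.

## B Core analysis

### B.1 Adaptive observations of a Gaussian vector

Let $\Sigma_0\succeq I$, $\Sigma_1\succeq\Sigma_0/2$, and $\Delta=\Sigma_1-\Sigma_0$. An algorithm reads $n$ distinct coordinates of $G\sim N(0,\Sigma_i)$. Let $P_i$ be the law of its transcript, including its random seed.

Let $S$ be the ordered list of coordinates read, and let $L$ be the lower Cholesky factor of $(\Sigma_0)_S$. Define
$$
\xi=L^{-1}G_S,\qquad \widetilde\Delta=L^{-1}\Delta_SL^{-\top},\qquad \tilde s=L^{-1}s_S.
$$

**Lemma 2.** *Under $P_0$, the vector $\xi$ is standard Gaussian. For every fixed $s$ in the cube and every $\tau>0$,*
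$$
\|\tilde s\|^2\le n,\qquad P_0\big((\xi^\top\tilde s)^2>2n\tau\big)\le2e^{-\tau}.
$$
*Moreover,*
$$
\mathrm{KL}(P_0\|P_1)\le\mathbb E_0\|\widetilde\Delta\xi\|^2. \tag{2}
$$
*If $S$ is chosen independently of $G$, possibly with random length, then $\mathrm{KL}(P_0\|P_1)\le\mathbb E\|\Delta_S\|_F^2$.*

*Proof.* Condition on the seed. The variable $\xi_j$ is the $j$th answer, centered and scaled by its conditional mean and standard deviation. It is therefore standard Gaussian given the past.

Since $L$ is triangular, $\tilde s_j$ and the entries $\widetilde\Delta_{ij}$ with $i\le j$ are determined before $\xi_j$ is observed. Also $\|L^{-1}\|_{\rm op}\le1$, so $\|\tilde s\|^2\le n$. The exponential martingale for $\sum_j\tilde s_j\xi_j$ gives the tail bound.

The density of the answers is a product of conditional densities. This product equals the Gaussian density for the realized list $S$. Hence
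$$
\log\frac{dP_0}{dP_1}
=\tfrac12\xi^\top\big[(I+\widetilde\Delta)^{-1}-I\big]\xi
+\tfrac12\log\det(I+\widetilde\Delta).
$$
Because $I+\widetilde\Delta\succeq I/2$, we have $(I+\widetilde\Delta)^{-1}-I\preceq-\widetilde\Delta+2\widetilde\Delta^2$. The log determinant is at most $\operatorname{tr}\widetilde\Delta$. Finally,
$$
\xi^\top\widetilde\Delta\xi-\operatorname{tr}\widetilde\Delta
=\sum_j\Big[\widetilde\Delta_{jj}(\xi_j^2-1)+2\xi_j\sum_{i<j}\widetilde\Delta_{ij}\xi_i\Big]
$$
is a sum of martingale differences and has mean zero. This proves (2).

For a fixed list, the right side of (2) equals $\|\widetilde\Delta\|_F^2\le\|\Delta_S\|_F^2$. Averaging over the seed gives the last claim. ∎

### B.2 A seminorm for nonadaptive error

Assume the hypotheses of Theorem 1. Repeating a deterministic label gives no information. We may therefore assume that $n\le|\Omega|$ and that the adaptive diagnostic reads exactly $n$ distinct coordinates of $s$. We clip its output to $[0,1]$. Set
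$$
b=\min\{\lfloor r/2\rfloor,n\},\qquad \lambda=\frac nb,\qquad
W=\lambda n\Big(\lambda+\log\frac n\varepsilon\Big),\qquad
\delta=\frac{\varepsilon}{\sqrt W}.
$$

A *probe* $\mathsf P$ is the law of a pair $u,v\in\mathbb R^\Omega$, each with at most $n$ nonzero entries, such that $\mathbb E\|u\|^2\|v\|^2<\infty$. Define
$$
B_{\mathsf P}=\tfrac12\mathbb E[uv^\top+vu^\top],
$$
$$
M_{\mathsf P}(s)=\mathbb E\Big[\big((u^\top s)^2+\lambda\|u\|^2\big)\big((v^\top s)^2+\lambda\|v\|^2\big)\Big].
$$

**A probe gives a batch.** Draw $(u,v)$. Sample $b$ locations $\omega_j$ independently and uniformly from an $n$-set containing the support of $u$, and obtain labels $z_j$. The estimate $\lambda\sum_ju(\omega_j)(2z_j-1)$ has mean $u^\top s$ and variance at most $\lambda\|u\|^2$.

Estimate $v^\top s$ independently in the same way and multiply the two estimates. This uses $2b\le r$ rollouts. The product has mean $s^\top B_{\mathsf P}s$ and second moment at most $M_{\mathsf P}(s)$.

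For symmetric $E$, define
$$
\|E\|_*=\inf_{\mathsf P}\Big\{\max_s|s^\top(E-B_{\mathsf P})s|+\delta\max_s\sqrt{M_{\mathsf P}(s)}\Big\},
$$
where both maxima are over the cube. Averaging $\lceil\delta^{-2}\rceil$ batches from a nearly optimal probe for $A$ gives error at most $\|A\|_*+\varepsilon$. The number of rollouts is
$$
2b\lceil W/\varepsilon^2\rceil=O\big(\varepsilon^{-2}(n^3/r+n^2\log(n/\varepsilon))\big).
$$
It remains to prove that $\|A\|_*=O(\varepsilon)$.

**Lemma 3.** *The function $\|\cdot\|_*$ is a seminorm. It satisfies $\|E\circ K\|_*\le\|E\|_*$ for every $K\in\mathcal K$, and $\|\operatorname{diag}A\|_*\le2\varepsilon$.*

*Proof.* Scaling $u$ proves homogeneity.

For subadditivity, take two probes and put $\gamma_i=\max_s\sqrt{M_{\mathsf P_i}(s)}$. A probe with $\gamma_i=0$ has $B_{\mathsf P_i}=0$ and can be omitted. Otherwise choose probe $i$ with probability $p_i=\gamma_i/(\gamma_1+\gamma_2)$ and divide its $u$ by $p_i$. The resulting probe has matrix $B_{\mathsf P_1}+B_{\mathsf P_2}$ and satisfies $M\le(\gamma_1+\gamma_2)^2$.

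For $w$ in the cube, replacing $(u,v)$ by $(w\circ u,w\circ v)$ proves $\|E\circ ww^\top\|_*\le\|E\|_*$. Convexity extends this to $\mathcal K$.

Averaging $s^\top As$ over random signs gives $\operatorname{tr}A\le1/4$. Take $u=v=e_\omega$ with probability $A_{\omega\omega}$, and $u=v=0$ otherwise. This probe has matrix $\operatorname{diag}A$ and satisfies $M\le4\lambda^2\le4W$. ∎

### B.3 A dual witness

Put $A^\circ=A-\operatorname{diag}A$.

**Lemma 4.** *There are a symmetric matrix $\Delta$ with zero diagonal and a probability law $\nu$ on the cube such that:*

1. *$\langle A^\circ,\Delta\rangle=\|A^\circ\|_*/2$, and $|\langle E,\Delta\rangle|\le\|E\|_*$ for every symmetric $E$;*
2. *$\Delta=K_1-K_0$, where $K_0$, $K_1$, and $K_0+K_1$ lie in $\mathcal K$;*
3. *$\langle B_{\mathsf P},\Delta\rangle^2\le\delta^2\,\mathbb E_{s\sim\nu}M_{\mathsf P}(s)$ for every probe.*

*Proof.* The Hahn–Banach theorem gives a symmetric $\Delta'$ with $\langle A^\circ,\Delta'\rangle=\|A^\circ\|_*$ and $|\langle E,\Delta'\rangle|\le\|E\|_*$ for all $E$. Set $\Delta=(\Delta'-\operatorname{diag}\Delta')/2$. Lemma 3 with $K=I$ gives $\|E-\operatorname{diag}E\|_*\le2\|E\|_*$, proving the first claim.

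The zero probe gives $|\langle E,\Delta\rangle|\le\max_s|s^\top Es|$. By separation, $\Delta$ lies in the convex hull of the matrices $\pm ss^\top$. Collecting the positive and negative terms proves the second claim.

For every probe, the first claim gives
$$
2\langle B_{\mathsf P},\Delta\rangle
\le2\delta\max_s\sqrt{M_{\mathsf P}(s)}
\le\delta^2+\max_\nu\mathbb E_\nu M_{\mathsf P}.
$$
The expression $\delta^2+\mathbb E_\nu M_{\mathsf P}-2\langle B_{\mathsf P},\Delta\rangle$ is affine in each of $\nu$ and $\mathsf P$. It depends on $\nu$ through its moments of degree at most four, which form a compact convex set. It depends on $\mathsf P$ through finitely many coefficients, which form a convex set.

Sion's minimax theorem therefore gives one $\nu$ for which the expression is nonnegative for every probe. Replacing $u$ by $tu$ and optimizing over real $t$ proves the third claim. ∎

### B.4 Proof of Theorem 1

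Let $K_\nu=\mathbb E_\nu ss^\top$. Since $K_0$ and $K_1$ have the same diagonal, one diagonal matrix $D$ makes every diagonal entry of both matrices
$$
\Sigma_i=D+K_\nu+K_0+K_1+K_i\qquad(i=0,1)
$$
equal to $4$. It satisfies $I\preceq D\preceq4I$. Consequently,
$$
\Sigma_1-\Sigma_0=\Delta,\qquad
\Sigma_0\succeq I+K_\nu,\qquad
\tfrac12\Sigma_0\preceq\Sigma_1\preceq2\Sigma_0,\qquad
\Sigma_i\in7\mathcal K.
$$
Run the adaptive diagnostic on the vector $\sin(G/4)$, taken coordinatewise, where $G\sim N(0,\Sigma_i)$. Lemma 2 applies to this run, and $\|\widetilde\Delta\|_{\rm op}\le1$.

**The two transcripts are close.** Put $J=\mathbb E_0\|\widetilde\Delta\xi\|^2$. A run under $P_0$ defines a probe supported on $S$:
$$
u_S=L^{-\top}\widetilde\Delta\xi,\qquad v_S=L^{-\top}\xi.
$$
For this probe, $\langle B_{\mathsf P},\Delta\rangle=J$. Draw $s\sim\nu$ independently of the run and set
$$
U=(\xi^\top\widetilde\Delta\tilde s)^2+\lambda\|\widetilde\Delta\xi\|^2,\qquad
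Z=(\xi^\top\tilde s)^2+\lambda\|\xi\|^2.
$$
Then $\mathbb E_\nu M_{\mathsf P}\le\mathbb E[UZ]$. Given the run, $\mathbb E_\nu\tilde s\tilde s^\top\preceq I$, because $K_\nu\preceq\Sigma_0$. Thus $\mathbb EU\le2\lambda J$.

Let $\tau=8\log(n/\varepsilon)$, and consider the event
$$
\mathcal G=\{(\xi^\top\tilde s)^2\le2n\tau,\ \ \|\xi\|^2\le2n+4\tau\}.
$$
Lemma 2 and the identity $\mathbb Ee^{\|\xi\|^2/4}=2^{n/2}$ give $\Pr(\mathcal G^c)\le3e^{-\tau}$. On $\mathcal G$ we have $Z\le6n(\tau+\lambda)$, using $\lambda\le n$.

Everywhere, $UZ\le4n^2\|\xi\|^4$, and this bound has $L^2$ norm $O(n^4)$. Applying Cauchy–Schwarz on $\mathcal G^c$ gives
$$
\mathbb E[UZ]\le12\lambda n(\tau+\lambda)J+O(n^4e^{-\tau/2})\le96WJ+O(\varepsilon^4).
$$
Lemma 4(3) now yields $J^2\le96\varepsilon^2J+O(\varepsilon^4)$, so $J=O(\varepsilon^2)$. By (2) and Pinsker's inequality,
$$
\mathrm{TV}(P_0,P_1)=O(\varepsilon). \tag{3}
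$$

**The two targets differ by a multiple of $\|A^\circ\|_*$.** Let $v_i$ be the expected accessible variance under hypothesis $i$. The Gaussian characteristic function gives
$$
\mathbb E_i[\sin(G_\omega/4)\sin(G_{\omega'}/4)]
=e^{-1/4}\sinh\big((\Sigma_i)_{\omega\omega'}/16\big).
$$
Expand the difference of the two hyperbolic sines in a power series. Since $\Delta$ has zero diagonal,
$$
v_1-v_0=\frac{e^{-1/4}}{16}\big(\langle A^\circ,\Delta\rangle+\langle A^\circ\circ\Psi,\Delta\rangle\big),
$$
where
$$
\Psi=\sum_{p=3,5,\ldots}\frac1{p!}\sum_{j=0}^{p-1}
(\Sigma_1/16)^{\circ j}\circ(\Sigma_0/16)^{\circ(p-1-j)}.
$$
Each inner summand lies in $(7/16)^{p-1}\mathcal K$. Hence $\Psi\in(\cosh(7/16)-1)\mathcal K\subseteq\mathcal K/4$. Lemmas 3 and 4(1) give
$$
v_1-v_0\ge\frac{e^{-1/4}}{64}\|A^\circ\|_*.
$$

The diagnostic has error at most $\varepsilon$ under each hypothesis, so $v_1-v_0\le2\varepsilon+\mathrm{TV}(P_0,P_1)$. By (3), $\|A^\circ\|_*=O(\varepsilon)$. Lemma 3 then gives $\|A\|_*=O(\varepsilon)$, as required. ∎

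## C Analysis of the construction

### C.1 Proof of Lemma 1

Identify the $2q$ signed tokens with a vector space over $\mathbb F_2$. The characters of a word then take values $\pm1$. The *degree* of a character is the number of positions on which it depends.

Let $\chi(y)\in\{\pm1\}^p$ list all characters of degree at most $2k$, beginning with the constant character. Their number satisfies $p\le(2dq)^{2k}\le q^{3k}$. Let $Y$ consist of $q^{10k}$ independent uniform words.

**Local uniformity.** Put $\Gamma=|Y|^{-1}\sum_y\chi(y)\chi(y)^\top$. Orthonormality gives $\mathbb E\|\Gamma-I\|_F^2\le p^2/|Y|$. By Markov's inequality, $\|\Gamma-I\|_{\rm op}\le1/(3\sqrt p)$ except with probability $9p^3/|Y|\le9q^{-k}$.

On this event, $\|\Gamma^{-1}-I\|_{\rm op}\le1/(2\sqrt p)$. Define
$$
\rho_Y(y)=\frac{\chi(y)^\top\Gamma^{-1}e_1}{|Y|}.
$$
The numerator differs from $1$ by at most $1/2$, and $\sum_y\rho_Y(y)\chi(y)=e_1$. Thus $\rho_Y$ is a probability law with uniform marginals on every $2k$ positions.

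**Sparsity.** Fix a set of $j\le d$ vertices before sampling the words. Its edge count is a sum of independent indicators, one for each chosen word and position. Their total mean is at most $j^2/q\le q^{-1/2}$. The probability of at least $24kj$ edges is therefore at most $q^{-12kj}$.

There are at most $q^{11kj}$ such sets, so sparsity fails with probability at most $\sum_{j\ge1}q^{-kj}$. The two failure probabilities sum to less than one. ∎

### C.2 Proof of Theorem 2(a)

For $T\subseteq[d]$ with $|T|\le k$, let
$$
\phi_T=\sum_{\chi:\,\operatorname{supp}\chi=T}\langle h_Y,\chi\rangle\,\chi .
$$
Characters of degree at most $k$ are orthonormal under $\rho_Y$. Bessel's inequality gives $\sum_T\|\phi_T\|^2\le1$. For $|I|=k$, the marginal $y_I$ is uniform, so
$$
\mathbb E[h_Y(y)\mid y_I=w]=\sum_{T\subseteq I}\phi_T(w).
$$

Let $w_i=(\sigma_i,t_i)$ be the signed tokens from the first step of Algorithm 1. Given $I$, they are independent. The density of $w_i$ relative to the uniform law is $1+\sigma h_X(i,t)\le2$. Put
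$$
L_j=\sum_{T\subseteq I,\ |T|=j}\phi_T(w).
$$
Given the first step, $\widehat\Phi$ has mean $\sqrt k\sum_{j\ge1}L_j$ and variance at most $2$.

**The first-order term gives the target.** Both $\phi_{\{i\}}$ and $\sigma h_X(i,t)$ have uniform mean zero. Therefore
$$
\mathbb EL_1=\frac kd\sum_{i=1}^d\mathbb E_{y\sim\rho_Y}\big[h_Y(y)\,\sigma_ih_X(i,t_i)\big]
=\frac k{\sqrt d}\Phi=\frac{\Phi}{\sqrt k}.
$$

**Higher-order terms are small.** For $|T|=j$ we have $\Pr(T\subseteq I)\le(k/d)^j$, and the density of $w_T$ is at most $2^j$. Cauchy–Schwarz gives
$$
\mathbb EL_j^2\le\binom kj\Big(\frac kd\Big)^j2^j\sum_{|T|=j}\|\phi_T\|^2\le\Big(\frac2k\Big)^j.
$$
Since $k\ge32$, the sum $\sum_{j\ge2}L_j$ has $L^2$ norm at most $4/k$. It follows that
$$
|\mathbb E\widehat\Phi-\Phi|\le\frac4{\sqrt k}\le\eta,\qquad
\mathbb E\widehat\Phi^2\le2+\Big(\sqrt2+\frac4{\sqrt k}\Big)^2\le7.
$$

Average $\lceil7/\varepsilon\rceil$ independent runs, executed in parallel. This estimates $\Phi$ with expected error at most $2\eta$.

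To estimate $\|h_X\|^2$, multiply two independent readings at a uniform short prefix. The average of $\lceil\varepsilon^{-2}\rceil$ such products has expected error at most $\varepsilon$.

Substitute both estimates into (1) and omit the term $\eta^2\|H^*h_Y\|^2\le\varepsilon$. The total error is at most $(\varepsilon+4\varepsilon+\varepsilon)/8\le\varepsilon$. The procedure uses two rounds and $O(k/\varepsilon)$ rollouts. ∎

### C.3 Proof of Theorem 2(b) and (c)

Fix a design with $N\le10^{-6}d/\min\{r,k\}$ rollouts. We may take $r$ to be its actual batch size, so $r\le N\le d$.

Call a short prefix *heavy* if one batch visits it with probability greater than $d^{-2}$, and *light* otherwise. There are at most $rd^2$ heavy prefixes. They form at most a fraction $d^2/q\le d^{-2}$ of $X$.

**Two label distributions.** Fix $\kappa\in\{\pm1\}$. Independently for each $x\in X$, draw jointly Gaussian standard variables $(\alpha_x,\beta_x)$. Their correlation is $\kappa/3$ if $x$ is light and zero otherwise. With independent standard Gaussian noise $\zeta$, set
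$$
G_x=\alpha_x+\zeta_x\quad(x\in X),\qquad
G_y=(H\beta)(y)+\zeta_y\quad(y\in Y).
$$
Let $h=\operatorname{sign}G$, and use the deterministic labels $z=(1+ah)/2$. Every prefix has $V_{\rm act}=1/4$.

**The agreement has sign $\kappa$.** Every coordinate of $G$ has variance $2$. Along an edge from $y$ to a light prefix $(i,t_i)$, the correlation is $\kappa\sigma_i/(6\sqrt d)$. Along an edge to a heavy prefix it is zero. The Gaussian arcsine identity gives
$$
\kappa\,\mathbb E_\kappa\Phi
\ge(1-d^{-2})\frac{2\sqrt d}{\pi}\arcsin\frac1{6\sqrt d}
\ge\frac{1-d^{-2}}{3\pi}>0.106.
$$
Each term $h_Y(y)(Hh_X)(y)$ is bounded in absolute value by $\sqrt d$. Two such terms are independent unless their prefixes share a neighbor. For two independent draws from $\rho_Y$, this happens with probability at most $d/q$.

Thus $\operatorname{Var}_\kappa\Phi\le d^2/q\le d^{-2}$. Since $d\ge32^3$, Chebyshev's inequality yields
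$$
\Pr\nolimits_\kappa(\kappa\Phi\ge0.1)\ge0.99. \tag{4}
$$

**The design cannot determine $\kappa$.** Let $S$ be the set of visited prefixes. Let $e(S)$ count the edges in $S$ whose short endpoint is light. Lemma 1 gives $e(S)\le24kN$.

For a second bound, edges within individual batches number at most $Nr$. A visited long prefix has $d$ neighbors, and each light neighbor appears in another batch with probability at most $N/d^2$. Independence of the batches bounds the expected number of remaining edges by $N^2/d\le N$. Combining the bounds,
$$
\mathbb E\,e(S)\le24N\min\{r,k\}.
$$

The covariances of $G$ satisfy $\Sigma_+\succeq I$ and $\Sigma_-\succeq\Sigma_+/2$. The second inequality holds for each pair $(\alpha_x,\beta_x)$ and is preserved by linear maps and independent noise.

The matrix $\Sigma_--\Sigma_+$ has entries $\pm2/(3\sqrt d)$ on edges with a light endpoint and vanishes elsewhere. Even if the diagnostic observes $G_S$, Lemma 2 gives
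$$
\mathrm{KL}(P_+\|P_-)\le\frac{\mathbb E\,e(S)}d\le24\cdot10^{-6}.
$$
Pinsker's inequality then gives $\mathrm{TV}(P_+,P_-)\le1/100$.

**Estimation.** On these instances $\|h_X\|^2=1$, and the law of $h_Y$ does not depend on $\kappa$. Equation (1) shows that the two expected accessible variances differ by at least $\eta/30$.

Equation (1) also places every possible value in a fixed interval of length $\eta$. Clipping the estimate to this interval does not increase its error. After clipping, its two expectations differ by at most $\eta/100$. Its expected error under one of the two distributions is therefore at least
$$
\frac12\Big(\frac\eta{30}-\frac\eta{100}\Big)\ge\frac\eta{100}.
$$
This proves (b).

**Selection.** Give the first candidate the contrasts $(h_X,h_Y)$ and the second $(h_X,-h_Y)$. A rollout for either candidate reveals only the sign of one coordinate of $G$. The same total-variation bound applies, with visits counted over both candidates.

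By (1), the first accessible variance minus the second equals $\eta\Phi/[2(1+\eta^2)]$. By (4), with probability at least $0.99$ this difference has sign $\kappa$ and magnitude at least $\eta/30$.

For uniform $\kappa$, the selector's choice disagrees with $\kappa$ with probability at least $(1-0.01)/2$. It therefore errs on an instance with the stated gap with probability at least $0.485$. Some fixed instance with that gap has error probability at least $2/5$, proving (c). ∎
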